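# Performative Policy Learning without Discretization: Minimax Rates for Convex Costs and Policies of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study performative policy learning when agents manipulate $k$ continuous features. The intervention is then an entire function, and it is usually made tractable by a parametric model or by discretization. We show that neither is needed under two conditions. Each agent maximizes its treatment probability minus a private convex cost, and the policies to be evaluated are smooth, with curvature below that of the costs by a fixed margin. The costs may otherwise depend arbitrarily on fixed features and outcomes. A single deployment, in which a lottery shows each of $n$ agents a randomly perturbed policy, then evaluates all such policies.

For policies that depend only on the manipulable features, this experiment recovers the whole distribution map, uniformly in Wasserstein distance, at the minimax rate $n^{-1/(2k)}$, up to a logarithm when $k=1$. For Lipschitz treatment effects and a class with $d$ Lipschitz parameters, it yields regret $\tilde O((d/n)^{1/(k+2)})$ against the best policy in the class. If the slope of the treatment effect in the manipulable features is known, as under pure gaming, the regret is $\tilde O((d/n)^{1/\max\{2,k\}})$. For $k\le2$ this is the rate of supervised learning. Both regret rates are optimal up to logarithms, even among fully adaptive experiments.

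## 1 Introduction

A published decision rule changes the population to which it is applied. Strategic classification [10] describes this effect through the costs of individual agents. Performative prediction [22] describes it through a distribution map, which sends each deployed model to the data that it induces. A principal who wants the best policy has to learn enough of this map to evaluate policies that were never deployed.

Chen, Chen and Li [5] argue that the map should be regarded as a function of the policy $\pi_\theta$, and not of its parameter $\theta$. They split the features into a manipulable part $u$ and a fixed part $v$. When $u$ has finitely many values, the vector $(\pi_\theta(u,v))_u$ mediates the effect of the policy on an agent. The difficulty of learning should then depend on the number of manipulable values, and only mildly on $\dim\theta$.

Their method leaves three questions open. First, test scores and asset shares are continuous. The mediator is then a function, which [5] regards as intractable, and the effect of discretizing it is left unquantified. Second, the method assumes that $v$ affects behavior only through the mediator. This typically fails when costs or initial features are correlated with $v$. Third, the convergence theorem assumes a concave policy value and a behavior model in a known function space.

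We ask whether a finite-dimensional mediator exists for continuous features, and how many agents are needed to use it.

### 1.1 Our work

We consider agents who solve concave problems. Such an agent reports $u$ exactly when its marginal cost at $u$ equals the gradient of the policy there. The rate at which agents arrive near $u$ also involves a Jacobian, which depends on the hidden curvature of their costs. This Jacobian is a *polynomial* in the Hessian of the policy. An experiment with finitely many curvatures therefore determines it at every curvature, by interpolation. The evaluation vector of [5] is replaced by the **gradient and Hessian of the policy at the reported point**.

**Contributions.** The positive results assume convex costs and *admissible* policies, meaning smooth policies whose curvature is below that of the costs by a margin (Section 2).

1. We prove an exact reweighting identity (Theorem 1). It holds for each agent separately, and it converts one fixed randomized experiment into responses to any admissible policy. It needs no model of the costs, no smoothness of the costs and no exclusion restriction.

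2. We bound the regret against the global optimum of any class of admissible policies (Theorem 2). For Lipschitz treatment effects, the exponent of the rate depends on $k=\dim u$ alone. The number of parameters enters the sample size linearly.

3. We estimate the distribution map simultaneously at *all* admissible policies that depend only on $u$ (Theorem 3). The rate $n^{-1/(2k)}$ is that of estimating a single distribution in $2k$ dimensions.

4. We prove lower bounds that match these rates up to logarithms (Theorem 4). They hold even for learners who choose a new, possibly discontinuous, policy for every agent. We also show that the curvature condition cannot be dropped (Proposition 2).

The results are statistical. We make no claim about computation and report no experiments.

### 1.2 Related works

**Strategic Classification.** Concavity of the agent's problem is a common route to tractability [7, 16]. Dong et al. [7] use it for zeroth-order optimization of linear classifiers, under conditions that make the learner's objective convex. We allow nonlinear policies and non-concave objectives.

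**Performative Prediction.** Methods that target the performative optimum typically specify a family of distribution maps [11, 17, 18] or explore the parameter space as a bandit [12]. In the latter case the exponent of the rate can grow with $\dim\theta$. Farina and Perdomo [9] reduce the number of deployments needed for performative *stability*, which is a different goal from optimality.

**Policy Learning with Distribution Shift.** Without strategic behavior, the minimax regret for a class of complexity $d$ is of order $\sqrt{d/n}$ [14]. With strategic agents, Munro [21] uses sequential Bayesian optimization, and Bong [4] obtains closed forms for linear effects and quadratic costs. Vo et al. [24] give a consistent off-policy estimator from one deployment. They assume discrete features, a known cost shape with log-normal scale, and observed pre-manipulation features. We need none of these, but we do require a randomized experiment.

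**Nonlinear Budget Sets.** The closest antecedent of our mediator is one-dimensional. For a scalar choice from a convex budget set, the distribution function of choices depends on the schedule only locally. This underlies the demand profile in nonlinear pricing [25] and the dimension reduction of Blomquist, Kumar, Liang and Newey [3]. That argument uses the order of the real line. We are not aware of a multidimensional version with unrestricted heterogeneity, or of the rates proved here.

Several of our tools are classical. The Jacobian is the one in the Kac–Rice formula [2], and its polynomial form underlies the Steiner formula for Hessian measures [6]. We treat nonsmooth costs by Minty's parametrization [19, 1]. Our first score adapts kernel weighting for continuous treatments [13], and our second uses a Sobolev-type integral representation. The multiscale argument for Theorem 3 follows Dudley [8]. The regret lower bounds adapt the hidden-bump method for continuum-armed bandits [15].

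## 2 Problem Setup

### 2.1 Agents and event flow

The manipulable feature $u$ lies in a compact convex set $\mathcal U\subset\mathbb R^k$ with nonempty interior. The fixed feature $v$ lies in an arbitrary space $\mathcal V$. An agent's type $a$ consists of $v$, a cost function $c$ and an outcome model. Types are drawn independently from an **arbitrary** unknown distribution. All objects are assumed measurable.

Each interaction proceeds as follows.

1. The agent sees a policy $\pi$ and reports $u_\pi=\operatorname{argmax}_u\{\pi(u,v)-c(u)\}$.
2. The principal observes $(u_\pi,v)$ and assigns treatment $Z\in\{0,1\}$ with probability $\pi(u_\pi,v)$.
3. The principal observes an outcome $Y$.

The cost and the original feature are never observed.

**Assumption 1 (Convex manipulation).** The cost $c:\mathbb R^k\to(-\infty,\infty]$ is proper, lower semicontinuous and infinite outside $\mathcal U$. For a known $\mu\ge0$, the function $c-\frac\mu2|\cdot|^2$ is convex.

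This covers the cost $\alpha|u-u_0|$ with private $(\alpha,u_0)$, for which $\mu=0$. It also covers quadratic costs with private matrices, private convex constraints, and agents who cannot move.

**Assumption 2 (Outcomes).** Outcomes lie in $[-1,1]$. Given the type $a$, the policy, the report $u$ and the treatment $z$, the outcome has mean $y_a(z,u)$. The individual effect $\tau_a=y_a(1,\cdot)-y_a(0,\cdot)$ is $1$-Lipschitz on $\mathcal U$.

The effect $\tau_a$ may be correlated with the cost, so the conditional average treatment effect (CATE) may change with the policy. The next assumption is used only where stated.

**Assumption 3 (Known slope).** The effect $\tau_a$ is $C^1$ near $\mathcal U$, and $\nabla\tau_a(u)=\dot\tau(u,v)$ on $\mathcal U$ for a known function $\dot\tau$.

This holds if every agent's effect is a known smooth function $\tau(u,v)$ plus a private constant. In particular, it holds with $\dot\tau=0$ under pure gaming, where manipulation has no effect on outcomes.

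### 2.2 Policies and their value

Fix $r_0,\gamma>0$ and $\beta\ge|\mu-\gamma|$. Let $\mathcal U^+$ be the open $r_0$-neighborhood of $\mathcal U$, and set

$$
\mathcal F=\{f\in C^2(\mathcal U^+):\ 0\le f\le1,\ \ -\beta I\preceq\nabla^2f\preceq(\mu-\gamma)I\}.
$$

A policy is **admissible** if $\pi(\cdot,v)\in\mathcal F$ for every $v$. Its dependence on $v$ is unrestricted. For example, if $\mu>\gamma$, the logistic policy with score $\theta(v)^\top u+\theta_0(v)$ is admissible whenever $|\theta(v)|^2\le6\sqrt3(\mu-\gamma)$. Here $\theta$ and $\theta_0$ may be neural networks. By Taylor's theorem, every $f\in\mathcal F$ satisfies $|\nabla f|\le1/r_0+\beta r_0/2$ on $\mathcal U$.

Following [5], the value of a policy is

$$
V(\pi)=\mathbb E\big[\pi(u_\pi,v)\,\tau_a(u_\pi)\big].
$$

Throughout, $C$ denotes a constant that depends only on $(k,\mathcal U,r_0,\mu,\gamma,\beta)$. We write $\mathbb B_t$ for the closed ball of radius $t$ about the origin, $\mathbb S$ for the symmetric $k\times k$ matrices, and $\|\cdot\|$ for the operator norm. Gradients on $\mathbb S$ refer to the trace inner product.

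## 3 Main Methodology

### 3.1 The gradient and Hessian as a mediator

We begin with motivation that the proofs do not use. Suppose that costs are smooth and that $\nabla c(u)$ has a density $\varrho_u$ across agents. The Kac–Rice formula suggests that reports under $f\in\mathcal F$ have interior density

$$
\varrho_u(\nabla f(u))\;\mathbb E\big[\det(\nabla^2c(u)-\nabla^2f(u))\;\big|\;\nabla c(u)=\nabla f(u)\big].
$$

The policy enters only through $\nabla f(u)$ and $\nabla^2f(u)$, and it enters polynomially through the latter. We now give a version that holds for every convex cost.

Call $f$ *regular* if it is $C^2$ near $\mathcal U$ and $\nabla^2f\preceq(\mu-\gamma/2)I$ on $\mathcal U$. For a fixed agent, define the response to $f$ tilted by $w\in\mathbb R^k$:

$$
u_f(w)=\operatorname{argmax}_u\{f(u)+w^\top u-c(u)\}.
$$

Since $c-f$ is $\gamma/2$-strongly convex, the map $u_f$ is well defined and $2/\gamma$-Lipschitz. It is characterized by

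$$
u=u_f(w)\iff\nabla f(u)+w\in\partial c(u).\tag{1}
$$

**Lemma 1.** Fix a cost satisfying Assumption 1. There are Lipschitz maps $\bar u:\mathbb R^k\to\mathcal U$ and $\bar g:\mathbb R^k\to\mathbb R^k$ and, for almost every $s\in\mathbb R^k$, a polynomial $\Delta_s$ on $\mathbb S$ of degree at most $k$. They depend only on the cost and have the following properties. For regular $f$, put

$$
w_f(s)=\bar g(s)-\nabla f(\bar u(s)),\qquad H_f(s)=\nabla^2f(\bar u(s)).
$$

1. The map $w_f$ is a bi-Lipschitz bijection of $\mathbb R^k$, and $u_f(w_f(s))=\bar u(s)$. Almost everywhere, $\det Dw_f(s)=\Delta_s(H_f(s))$.
2. Almost everywhere, $\Delta_s(H_f(s))\,Du_f(w_f(s))=-\nabla\Delta_s(H_f(s))$.
3. If $H,H'\preceq(\mu-\gamma/2)I$, then $0<\Delta_s(H')\le(1+2\|H-H'\|/\gamma)^k\Delta_s(H)$.

All proofs are in the Appendix.

### 3.2 A single experiment

The experiment must cover the slopes of the target policies. It need not cover their curvatures.

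**Lemma 2.** There are $r,\kappa\in(0,1)$, functions $b_1,\dots,b_M$, matrices $H_1,\dots,H_J\in\mathbb S$ and polynomials $\ell_1,\dots,\ell_J$ on $\mathbb S$, all depending only on $(k,\mathcal U,r_0,\mu,\gamma,\beta)$, with the following properties.

1. For $\xi\in\mathbb B_{3r}$, the function
$$f_{mj\xi}(u)=b_m(u)+\tfrac12u^\top H_ju+\xi^\top u$$
is regular and maps $\mathcal U$ into $[\kappa,1-\kappa]$. On $\mathcal U$ we have $\|\nabla^2b_m\|\le2\beta$ and $|H_ju|\le r$.
2. For all $f\in\mathcal F$ and $u\in\mathcal U$, some $m$ satisfies $|\nabla b_m(u)-\nabla f(u)|\le r$.
3. Every polynomial $Q$ on $\mathbb S$ of degree at most $k$ satisfies $Q(H)=\sum_j\ell_j(H)Q(H_j)$.

Each agent receives an independent ticket $(m,j,\xi)$, uniform on $[M]\times[J]\times\mathbb B_{3r}$, and faces the rule $f_{mj\xi}$. The ticket cannot be manipulated. If it is regarded as one more fixed feature, the experiment is one deployment of one policy.

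Let $U$ be the agent's report. For a target $f\in\mathcal F$, let $m_f(u)$ be the first index satisfying Lemma 2(2). Put $K=MJ\operatorname{vol}(\mathbb B_{3r})$ and define

$$
\begin{aligned}
W_f&=\nabla f_{mj\xi}(U)-\nabla f(U),\\
\omega_f&=K\,\mathbf 1\{m=m_f(U)\}\;\ell_j\big(\nabla^2f(U)-\nabla^2b_m(U)\big),\\
\Omega_f&=-K\,\mathbf 1\{m=m_f(U)\}\;\nabla\ell_j\big(\nabla^2f(U)-\nabla^2b_m(U)\big).
\end{aligned}
$$

All three are computable from the ticket and the report. By (1), $W_f$ is a tilt of $f$ under which the agent would have made the same report. The scalar $\omega_f$ and the matrix $\Omega_f$ are signed weights.

**Theorem 1 (Reweighting identity).** Fix a cost satisfying Assumption 1 and a target $f\in\mathcal F$. Let $\Psi(u,w)$ be Borel, vanish for $|w|>r$, and be dominated by an integrable function of $w$. With expectations over the ticket alone,

$$
\mathbb E[\omega_f\,\Psi(U,W_f)]=\int\Psi(u_f(w),w)\,dw,\tag{2}
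$$

$$
\mathbb E[\Omega_f\,\Psi(U,W_f)]=\int\Psi(u_f(w),w)\,Du_f(w)\,dw.\tag{3}
$$

Moreover, $|\omega_f|\le C$ and $\|\Omega_f\|\le C$, and $W_f$ has a density bounded by $C$.

Equation (2) recovers the agent's responses to the tilts of a policy that it never faced. Equation (3) recovers the derivative of those responses, again from a single report. Both hold agent by agent, so the joint law of fixed features, costs and outcomes plays no role.

### 3.3 Scores for the policy value

For $0<t\le r$ and $0\le h\le r$, let

$$
\rho_t(w)=\frac{\mathbf 1\{|w|\le t\}}{\operatorname{vol}(\mathbb B_t)},\qquad\Gamma_h(w)=w\int_h^r\rho_t(w)\,\frac{dt}t.
$$

With $e=f_{mj\xi}(U)$, let $\tilde Y=ZY/e-(1-Z)Y/(1-e)$. For an admissible $\pi$, write $f=\pi(\cdot,v)$ and define two scores:

$$
\begin{aligned}
\psi^0_h(\pi)&=\omega_f\,\rho_h(W_f)\,f(U)\,\tilde Y,\\
\psi^1_h(\pi)&=\omega_f\,\rho_r(W_f)\,f(U)\,\tilde Y-\big(\tilde Y\,\nabla f(U)+f(U)\,\dot\tau(U,v)\big)^\top\Omega_f\,\Gamma_h(W_f).
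\end{aligned}
$$

The first uses only agents whose tilt is within $h$ of zero. The second also uses agents with larger tilts, and corrects for the tilt by means of (3).

**Proposition 1.** Let Assumptions 1 and 2 hold, let $\pi$ be admissible, and let $0<h\le r$.

(a) We have $|\mathbb E\psi_h^0-V(\pi)|\le Ch$, $\ |\psi_h^0|\le Ch^{-k}$ and $\mathbb E(\psi_h^0)^2\le Ch^{-k}$.

(b) If Assumption 3 also holds, then $|\mathbb E\psi_h^1-V(\pi)|\le Ch$, $\ |\psi_h^1|\le Ch^{1-k}$ and

$$
\mathbb E(\psi^1_h)^2\le C\cdot\begin{cases}1,&k=1,\\1+\log(r/h),&k=2,\\h^{2-k},&k\ge3.\end{cases}
$$

In this case $\psi^1_0$ is integrable and **exactly unbiased** for $V(\pi)$, for every $k$.

**Algorithm 1 (Curvature reweighting).** The inputs are a finite set of admissible policies, a score and a bandwidth $h$.

1. Run the experiment of Section 3.2 on $n$ agents.
2. For each candidate $\pi$, let $\hat V(\pi)$ be the sample mean of its score.
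3. Return a maximizer $\hat\pi$ of $\hat V$.

## 4 Theoretical Analysis

### 4.1 Regret guarantee

Let $\Pi$ be any class of admissible policies. Let $\Pi_\epsilon\subset\Pi$ be a finite set that approximates each member of $\Pi$ to within $\epsilon^2$, uniformly on $\mathcal U\times\mathcal V$.

**Theorem 2 (Global optimality from one deployment).** Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1]$. Suppose that $x=\log(2|\Pi_\epsilon|/\delta)/n\le1$, and run Algorithm 1 on $\Pi_\epsilon$.

(a) With the score $\psi^0_h$ and $h=rx^{1/(k+2)}$, with probability at least $1-\delta$,

$$
\sup_{\pi\in\Pi}V(\pi)-V(\hat\pi)\le C\big(\epsilon+x^{1/(k+2)}\big).
$$

(b) If Assumption 3 also holds, then with the score $\psi^1_h$ and $h=rx^{1/k}$, with probability at least $1-\delta$,

$$
\sup_{\pi\in\Pi}V(\pi)-V(\hat\pi)\le C\epsilon+C\cdot\begin{cases}\sqrt x,&k=1,\\\sqrt{x(1+\log(1/x))},&k=2,\\x^{1/k},&k\ge3.\end{cases}
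$$

Suppose that $\Pi=\{\pi_\theta:\theta\in\Theta\}$, where $\Theta\subset[0,1]^d$ and $|\pi_\theta-\pi_{\theta'}|\le\Lambda\|\theta-\theta'\|_\infty$. Taking $\epsilon=n^{-1/2}$ allows $|\Pi_\epsilon|\le(1+\Lambda n)^d$. Up to logarithms, the two bounds become

$$
(d/n)^{1/(k+2)}\qquad\text{and}\qquad(d/n)^{1/\max\{2,k\}}.
$$

Neither involves $\dim\mathcal V$, and neither requires $V$ to be concave in $\theta$. With one or two manipulable features and a known slope, unknown strategic behavior costs only constants and logarithms relative to the non-strategic rate.

### 4.2 Learning the whole distribution map

For $f\in\mathcal F$, let $\mathcal D(f)$ be the law of the report when all agents face $f$. Both the set $\mathcal F$ and the set of possible costs are infinite-dimensional. Let $\mathsf W_1$ denote the Wasserstein distance.

**Theorem 3 (Distribution map).** Under Assumption 1, the tickets and reports of $n$ agents in the experiment of Section 3.2 yield an estimator $\hat{\mathcal D}$ with

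$$
\mathbb E\sup_{f\in\mathcal F}\mathsf W_1\big(\hat{\mathcal D}(f),\mathcal D(f)\big)\le C\cdot\begin{cases}n^{-1/2}(1+\log n),&k=1,\\n^{-1/(2k)},&k\ge2.\end{cases}
$$

In particular, for a known Lipschitz effect $\tau(u)$, maximizing $\int f\tau\,d\hat{\mathcal D}(f)$ gives regret of the same order against the best policy in all of $\mathcal F$.

### 4.3 Lower bounds

An *adaptive learner* may show each agent any upper semicontinuous function $\mathcal U\to[0,1]$, chosen using the agent's fixed feature and all earlier data. Agents break ties by choosing the lexicographically smallest maximizer.

Take $\mathcal U=\mathbb B_1$, $r_0=2$, $\beta=1/16$, $\mu=1/32$ and $\gamma=1/64$. For $\mathcal V=[d]$, let $\Pi_d$ consist of the policies

$$
\pi(u,v)=\alpha_v\big(1-\tfrac\beta2|u-p_v|^2\big),\qquad\alpha_v\in[0,1],\quad|p_v|\le2.
$$

This class is admissible and has $(k+1)d$ Lipschitz parameters.

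**Theorem 4 (Optimality).** Fix these constants, let $n\ge d\ge1$, and consider any adaptive learner that observes $n$ agents. In (a) and (b), it may output any admissible policy $\hat\pi$.

(a) For some population satisfying Assumptions 1 and 2,
$$\sup_{\Pi_d}V-\mathbb EV(\hat\pi)\ge C^{-1}(d/n)^{1/(k+2)}.$$

(b) For some population satisfying Assumptions 1–3, with $\dot\tau$ given to the learner,
$$\sup_{\Pi_d}V-\mathbb EV(\hat\pi)\ge C^{-1}(d/n)^{1/\max\{2,k\}}.$$

(c) If the learner outputs an estimator $\hat{\mathcal D}$, then for some population satisfying Assumption 1,
$$\mathbb E\sup_{f\in\mathcal F}\mathsf W_1(\hat{\mathcal D}(f),\mathcal D(f))\ge C^{-1}n^{-1/(2k)}.$$

Thus neither further deployments nor experiments with piecewise constant policies can improve the exponents in Theorems 2 and 3.

## 5 Necessity of the Curvature Condition

Theorem 2 selects among $N$ admissible policies with a sample size proportional to $\log N$. This fails once policies may curve slightly more than costs.

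**Proposition 2.** Let $k=1$, with the constants of Section 4.3. For every $\nu\in(0,1/32]$ and $N\ge4$, there are $N$ smooth policies $\mathcal U^+\to[0,1]$ with $0\le\pi''\le\mu+\nu$ and the following property. Suppose that an adaptive learner observes $n\le N/2-1$ agents and selects one of these policies. Then its expected regret against the best of them is at least $1/8$, on some population that satisfies Assumptions 1–3 and has the known effect $\tau(u)=u$.

The curvature condition makes every agent's problem concave. It therefore agrees with the view in [5] that agents cannot be expected to solve non-concave problems. It is nevertheless a real restriction. It excludes hard thresholds, and our regret bounds compare only with admissible policies.

Our model also does not contain that of [5], which allows arbitrary response rules on a finite set. We assume exact best responses, and we assume that the principal may randomize the published rule across agents. Finally, the constants grow quickly with $k$ and $1/\gamma$, and we have not optimized them.

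## 6 Conclusion

For agents with convex costs and policies of smaller curvature, continuous manipulation has a finite-dimensional mediator: the gradient and Hessian of the policy at the reported point. One randomized deployment exploits it without a behavior model or an exclusion restriction. It attains the minimax rates, up to logarithms, both for selecting a policy and for estimating the distribution map. Efficient optimization of the resulting objective, and agents who only approximately best respond, remain to be studied.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\tilde c=c-\frac\mu2|\cdot|^2$, and define

$$
\bar u(s)=\operatorname{argmin}_u\{\tilde c(u)+\tfrac12|u-s|^2\},\qquad\bar g(s)=s+(\mu-1)\bar u(s).
$$

We have $u=\bar u(s)$ if and only if $s-u\in\partial\tilde c(u)=\partial c(u)-\mu u$. Hence $s\mapsto(\bar u(s),\bar g(s))$ is a bijection onto the graph of $\partial c$, with inverse $(u,g)\mapsto g+(1-\mu)u$.

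The proximal map $\bar u$ is $1$-Lipschitz and is the gradient of a convex function [20]. So for almost every $s$, its Jacobian $P=P(s)$ exists, is symmetric and satisfies $0\preceq P\preceq I$. Define

$$
\Delta_s(H)=\det A(H),\qquad A(H)=I+((\mu-1)I-H)P.
$$

This is a polynomial in $H$ of degree at most $k$.

*Part 1.* We have $\nabla f(\bar u(s))+w_f(s)=\bar g(s)\in\partial c(\bar u(s))$, so (1) gives $u_f(w_f(s))=\bar u(s)$. The map $w_f$ is Lipschitz. By (1) and the bijection above, it has the inverse

$$
w\mapsto\nabla f(u_f(w))+w+(1-\mu)u_f(w),
$$

which is also Lipschitz. The chain rule gives $Dw_f(s)=A(H_f(s))$ almost everywhere.

*Part 3.* The identity $\det(I+XY)=\det(I+YX)$ gives $\Delta_s(H)=\det S(H)$, where

$$
S(H)=I-P+P^{1/2}(\mu I-H)P^{1/2}.
$$

If $H\preceq(\mu-\gamma/2)I$, then $S(H)\succeq I-P+\frac\gamma2P\succ0$. Therefore

$$
S(H')\preceq S(H)+\|H-H'\|P\preceq(1+2\|H-H'\|/\gamma)\,S(H).
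$$

Taking determinants proves the claim.

*Part 2.* The Lipschitz map $u_f$ is differentiable almost everywhere, and $w_f^{-1}$ preserves null sets. So for almost every $s$ we may differentiate $u_f\circ w_f=\bar u$. This gives $Du_f(w_f(s))=PA^{-1}$, with $A$ and $S$ evaluated at $H_f(s)$.

Direct multiplication shows that $P^{1/2}A=SP^{1/2}$. Hence $PA^{-1}=P^{1/2}S^{-1}P^{1/2}$. Jacobi's formula for $\det S$ gives $\nabla\Delta_s=-\Delta_s\,P^{1/2}S^{-1}P^{1/2}$, as required. ∎

### A.2 Proof of Lemma 2

Choose $\lambda\in[1/2,1)$ such that $(1/\lambda-1)\operatorname{diam}\mathcal U<r_0$ and $(1/\lambda-1)\beta\le\gamma/4$. Put

$$
R=\max\{1,\max_{u\in\mathcal U}|u|\},\qquad\kappa=\frac{1-\lambda}4,\qquad r=\min\Big\{\frac\kappa{4R},\frac\gamma4\Big\}.
$$

For $u^\circ\in\mathcal U$ and $f\in\mathcal F$, define

$$
b(u)=2\kappa+\lambda f\big(u^\circ+(u-u^\circ)/\lambda\big).
$$

This function is $C^2$ near $\mathcal U$ and takes values in $[2\kappa,1-2\kappa]$. It satisfies

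$$
\nabla b(u^\circ)=\nabla f(u^\circ),\qquad\|\nabla^2b\|\le2\beta,\qquad\nabla^2b\preceq(\mu-3\gamma/4)I.
$$

The set of pairs $(u^\circ,\nabla f(u^\circ))$ is bounded. Choose finitely many of them that cover it to within $r/(1+2\beta)$, and let $b_1,\dots,b_M$ be the corresponding functions. Each $\nabla b_m$ is $2\beta$-Lipschitz on $\mathcal U$, so part 2 follows.

No nonzero polynomial vanishes on the ball $\{H\in\mathbb S:\|H\|\le r/R\}$. Evaluations at its points therefore span the dual of the space of polynomials of degree at most $k$. Choose $H_1,\dots,H_J$ in this ball whose evaluations form a basis, and let $\ell_1,\dots,\ell_J$ be the dual basis. This gives part 3.

Finally, for $u\in\mathcal U$ and $|\xi|\le3r$, we have $|H_ju|\le r$ and

$$
\big|\tfrac12u^\top H_ju+\xi^\top u\big|\le\tfrac72rR\le\kappa.
$$

Together with $\|H_j\|\le\gamma/4$, this gives part 1. ∎

### A.3 Proof of Theorem 1

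Write $f_{mj}=f_{mj0}$. Given $(m,j)$, the report is $U=u_{f_{mj}}(\xi)$. Substitute $\xi=w_{f_{mj}}(s)$. By Lemma 1(1), we then have $U=\bar u(s)$ and $\nabla f_{mj\xi}(U)=\bar g(s)$, so that $W_f=w_f(s)$.

By the change of variables formula for bi-Lipschitz maps, every nonnegative or integrable $G$ satisfies

$$
\mathbb E\,G(m,j,U,W_f)=\frac1K\sum_{m,j}\int G(m,j,\bar u(s),w_f(s))\,\mathbf 1\{|w_{f_{mj}}(s)|\le3r\}\,\Delta_s\big(\nabla^2b_m(\bar u(s))+H_j\big)\,ds.\tag{4}
$$

By Lemma 1(3), the last factor is at most $C\Delta_s(H_f(s))$. For Borel $G(w)\ge0$, we therefore get

$$
\mathbb E\,G(W_f)\le C\int G(w_f(s))\,\Delta_s(H_f(s))\,ds=C\int G(w)\,dw.
$$

This is the density bound. The weights are bounded because $\|\nabla^2f-\nabla^2b_m\|\le3\beta$. In particular, the expectations in (2) and (3) exist.

Now apply (4) to $\omega_f\Psi$. Only terms with $m=m_f(\bar u(s))$ and $|w_f(s)|\le r$ contribute. For these terms,

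$$
|w_{f_{mj}}(s)|\le|w_f(s)|+|\nabla f(\bar u(s))-\nabla b_m(\bar u(s))|+|H_j\bar u(s)|\le3r,
$$

so the indicator in (4) equals one for every $j$.

Put $B=\nabla^2b_m(\bar u(s))$. Apply Lemma 2(3) to $Q(H)=\Delta_s(B+H)$, and also differentiate that identity in $H$. Evaluating at $H=H_f(s)-B$ gives

$$
\begin{aligned}
\sum_j\ell_j(H_f(s)-B)\,\Delta_s(B+H_j)&=\Delta_s(H_f(s)),\\
\sum_j\nabla\ell_j(H_f(s)-B)\,\Delta_s(B+H_j)&=\nabla\Delta_s(H_f(s)).
\end{aligned}
$$

The first identity yields

$$
\mathbb E[\omega_f\Psi]=\int\Psi(\bar u(s),w_f(s))\,\Delta_s(H_f(s))\,ds.
$$

Substituting $w=w_f(s)$ proves (2). The second identity, together with Lemma 1(2), yields

$$
\mathbb E[\Omega_f\Psi]=\int\Psi(\bar u(s),w_f(s))\,Du_f(w_f(s))\,\Delta_s(H_f(s))\,ds.
$$

The same substitution proves (3). ∎

### A.4 Proof of Proposition 1

Let $F:\mathbb R^k\to\mathbb R$ be Lipschitz. The function $t\mapsto\int\rho_tF=\int\rho_1(y)F(ty)\,dy$ is Lipschitz. For $t>0$, dominated convergence shows that its derivative is $t^{-1}\int\rho_t(w)\,w^\top\nabla F(w)\,dw$. Integrating from $h$ to $r$ gives

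$$
\int\rho_hF=\int\rho_rF-\int\Gamma_h^\top\nabla F.\tag{5}
$$

For $h=0$, the left side is read as $F(0)$. From its definition, $\Gamma_h$ vanishes outside $\mathbb B_r$ and satisfies

$$
|\Gamma_h(w)|\le C\max\{|w|,h\}^{1-k}.\tag{6}
$$

In particular, $\Gamma_0$ is integrable.

Condition on the type $a$. Put $f=\pi(\cdot,v)$, $\phi=f\tau_a$ and $F=\phi\circ u_f$. Then $F$ is $C$-Lipschitz, and $V(\pi)$ is the average of $F(0)$ over types. Also $|\tilde Y|\le1/\kappa$, and given the type and the ticket, $\tilde Y$ has mean $\tau_a(U)$.

By (2), $\mathbb E[\psi_h^0\mid a]=\int\rho_hF$. This differs from $F(0)$ by at most $Ch$.

Under Assumption 3, the vector $\tilde Y\nabla f(U)+f(U)\dot\tau(U,v)$ has conditional mean $\nabla\phi(U)$. Apply (2), and apply (3) entrywise. The chain rule and (5) then give

$$
\mathbb E[\psi^1_h\mid a]=\int\rho_rF-\int\nabla\phi(u_f(w))^\top Du_f(w)\,\Gamma_h(w)\,dw=\int\rho_hF.
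$$

This includes the case $h=0$, which is the unbiasedness claim.

Finally, $|\psi_h^0|\le C\rho_h(W_f)$ and $|\psi_h^1|\le C(1+|\Gamma_h(W_f)|)$. Since $W_f$ has a bounded density, the second moments are at most $C\int\rho_h^2$ and $C(1+\int|\Gamma_h|^2)$. By (6),

$$
\int|\Gamma_h|^2\le C\int_0^r\max\{t,h\}^{2-2k}\,t^{k-1}\,dt.
$$

Evaluating this integral gives the three cases. ∎

### A.5 Proof of Theorem 2

Let $f,f'\in\mathcal F$ satisfy $|f-f'|\le\epsilon^2$ on $\mathcal U$, and let $u,u'$ be one agent's responses to them. Strong concavity gives

$$
(f-c)(u)-(f-c)(u')\ge\tfrac\gamma2|u-u'|^2,\qquad(f'-c)(u')-(f'-c)(u)\ge\tfrac\gamma2|u-u'|^2.
$$

Adding these shows that $\gamma|u-u'|^2\le2\epsilon^2$. Hence $\sup_\Pi V\le\max_{\Pi_\epsilon}V+C\epsilon$.

Suppose that the chosen score is bounded by $b$ and has second moment at most $\sigma^2$. By Bernstein's inequality, a union bound and Proposition 1, with probability at least $1-\delta$,

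$$
\max_{\Pi_\epsilon}|\hat V-V|\le C\big(h+\sigma\sqrt x+bx\big).
$$

The regret of $\hat\pi$ within $\Pi_\epsilon$ is at most twice this quantity.

In (a), we have $b,\sigma^2\le Ch^{-k}$. With $h=rx^{1/(k+2)}$, all three terms are at most $Cx^{1/(k+2)}$.

In (b), we have $b\le Ch^{1-k}$. With $h=rx^{1/k}$, this gives $h+bx\le Cx^{1/k}$. The three cases of Proposition 1(b) bound $\sigma\sqrt x$ by constant multiples of $\sqrt x$, $\sqrt{x(1+\log(1/x))}$ and $x^{1/k}$, respectively. ∎

### A.6 Proof of Theorem 3

Let $\mathcal L$ be the set of $C^1$ functions on $\mathbb R^k$ that satisfy $|\nabla\phi|\le1$ and vanish at a fixed point of $\mathcal U$. By Kantorovich–Rubinstein duality and mollification, $\mathsf W_1(Q,Q')=\sup_{\phi\in\mathcal L}\int\phi\,d(Q-Q')$. Define

$$
T(f,\phi,t)=\mathbb E\int\rho_t(w)\,\phi(u_f(w))\,dw,
$$

where the expectation is over types.

*Step 1: changing the policy.* For $f,f'\in\mathcal F$, condition (1) gives

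$$
u_{f'}(w)=u_f\big(w+\nabla(f'-f)(u_{f'}(w))\big).\tag{7}
$$

Thus $|u_{f'}(w)-u_f(w)|\le C\sup_{\mathcal U}|\nabla(f'-f)|$.

Let $f_\lambda=(1-\lambda)f+\lambda f'$, which lies in $\mathcal F$. Apply (7) to $f_\lambda$ and $f_{\lambda'}$, and let $\lambda'\to\lambda$. Whenever $u_{f_\lambda}$ is differentiable at $w$, this gives

$$
\partial_\lambda u_{f_\lambda}(w)=Du_{f_\lambda}(w)\,\nabla(f'-f)(u_{f_\lambda}(w)).
$$

Dominated convergence and (3) now show that, for $t\le r$,

$$
T(f',\phi,t)-T(f,\phi,t)=\mathbb E\int_0^1\rho_t(W_{f_\lambda})\,\nabla\phi(U)^\top\Omega_{f_\lambda}\nabla(f'-f)(U)\,d\lambda.\tag{8}
$$

*Step 2: nets.* Let $t_i=r2^{-i}$. A uniformly bounded, uniformly Lipschitz class on $\mathcal U$ has uniform $t$-nets of log-cardinality at most $Ct^{-k}$ [23, Theorem 2.7.1]. Apply this to $\mathcal L$ and to the gradients of $\mathcal F$. We obtain sets $\mathcal L_i\subset\mathcal L$ and $\mathcal F_i\subset\mathcal F$ of log-cardinality at most $Ct_i^{-k}$. Each $\phi\in\mathcal L$ and $f\in\mathcal F$ can be assigned $\phi_i\in\mathcal L_i$ and $f_i\in\mathcal F_i$ with

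$$
|\phi-\phi_i|\le t_i,\qquad|\nabla f-\nabla f_i|\le t_i\qquad\text{on }\mathcal U.
$$

Let $i_*$ be the least integer with $2^{-i_*}\le n^{-1/(2k)}$. By (7),

$$
\Big|T(f_{i_*},\phi_{i_*},t_{i_*})-\int\phi\,d\mathcal D(f)\Big|\le Cn^{-1/(2k)}.\tag{9}
$$

*Step 3: increments.* Fix $i<i_*$. Within this step, abbreviate $t=t_i$, $(f,\phi)=(f_i,\phi_i)$ and $(f',\phi')=(f_{i+1},\phi_{i+1})$. Define

$$
\begin{aligned}
\chi_i={}&\omega_{f'}\,\rho_{t/2}(W_{f'})\,(\phi'-\phi)(U)\\
&-\nabla\phi(U)^\top\Omega_{f'}\,(\Gamma_{t/2}-\Gamma_t)(W_{f'})\\
&+\int_0^1\rho_t(W_{f_\lambda})\,\nabla\phi(U)^\top\Omega_{f_\lambda}\nabla(f'-f)(U)\,d\lambda.
\end{aligned}
$$

By (2), (3), (5) and (8), the three terms have means

$$
T(f',\phi',\tfrac t2)-T(f',\phi,\tfrac t2),\qquad T(f',\phi,\tfrac t2)-T(f',\phi,t),\qquad T(f',\phi,t)-T(f,\phi,t).
$$

Hence $\mathbb E\chi_i=T(f',\phi',t/2)-T(f,\phi,t)$.

On $\mathcal U$, both $|\phi'-\phi|$ and $|\nabla(f'-f)|$ are at most $2t$. Also $|\Gamma_{t/2}-\Gamma_t|\le Ct\rho_t$ and $\rho_{t/2}\le2^k\rho_t$. Consequently

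$$
|\chi_i|\le Ct\Big(\rho_t(W_{f'})+\int_0^1\rho_t(W_{f_\lambda})\,d\lambda\Big).
$$

This gives $|\chi_i|\le Ct^{1-k}$. The density bound in Theorem 1 gives $\mathbb E|\chi_i|\le Ct$, and therefore $\mathbb E\chi_i^2\le Ct^{2-k}$.

There are at most $\exp(Ct^{-k})$ possible variables $\chi_i$. By Bernstein's inequality, the largest deviation of their sample means from their expectations has expectation at most

$$
C\Big(\sqrt{t^{2-k}\,t^{-k}/n}+t^{1-k}\,t^{-k}/n\Big)\le Ct^{1-k}n^{-1/2}.
$$

The last step uses $t^{-k}\le C\sqrt n$, which holds for $i<i_*$.

*Step 4: summation.* Estimate $T(f_0,\phi_0,r)$ by the sample mean of $\omega_{f_0}\rho_r(W_{f_0})\phi_0(U)$. This variable is bounded and has at most $C$ possible forms, so the expected maximal error is at most $Cn^{-1/2}$. Add the sample means of $\chi_0,\dots,\chi_{i_*-1}$, and call the result $\hat T(f,\phi)$. By (9),

$$
\mathbb E\sup_{f,\phi}\Big|\hat T(f,\phi)-\int\phi\,d\mathcal D(f)\Big|\le Cn^{-1/(2k)}+Cn^{-1/2}\sum_{i<i_*}t_i^{1-k}.
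$$

For $k=1$, the sum is at most $C(1+\log n)$. For $k\ge2$, it is at most $Cn^{(k-1)/(2k)}$. So the right side is bounded by the stated rate.

Finally, let $\hat{\mathcal D}(f)$ minimize $\sup_\phi|\int\phi\,dQ-\hat T(f,\phi)|$ over probability measures $Q$ on $\mathcal U$. A minimizer exists by compactness. Since $\mathcal D(f)$ is a candidate, $\mathsf W_1(\hat{\mathcal D}(f),\mathcal D(f))$ is at most twice the supremum in the last display. ∎

### A.7 Proof of Theorem 4

All costs below are infinite outside $\mathcal U$, and $\nabla c$ denotes the gradient of the displayed smooth formula. We repeatedly use the following fact.

**(M)** Suppose that $c'\ge c$, and that $c'=c$ at the response to some policy under $c$. Then the response under $c'$ is the same.

Indeed, the new set of maximizers is a subset of the old one, and it contains the old lexicographic minimum.

Let $\varphi_0\ge0$ be smooth, compactly supported in the open unit ball, and equal to $1$ on $\mathbb B_{1/2}$. Put $\varphi(y)=\iota(1-y_1)\varphi_0(y)$. Choose $\iota\in(0,1/2]$ so small that $\varphi$, $|\nabla\varphi|$ and $\|\nabla^2\varphi\|$ are all at most $1/2$. Then $\varphi\ge0$, $\varphi(0)=\iota$, and $\nabla\varphi=-\iota e_1$ on $\mathbb B_{1/2}$.

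Write $\varphi_q(u)=\varphi((u-q)/h)$. Adding functions $\beta h^2\varphi_q$ with disjoint supports to $\frac\beta2|u-p|^2$ gives a cost that satisfies Assumption 1, because $\mu=\beta/2$. By a volume argument, any ball of radius $1/4$ contains $N\ge(8h)^{-k}$ points at mutual distance at least $2h$. We always take $h\le1/64$, so $N\ge8$.

**Construction for (a) and (b).** Choose such points $q_1,\dots,q_N$ in $\frac12e_1+\mathbb B_{1/4}$. Let $O_i$ be the open ball of radius $h$ about $q_i$. Define

$$
c_0(u)=\tfrac\beta2|u|^2,\qquad\tau_0(u)=\frac{1/2}{1-\frac\beta2|u|^2}.
$$

Let $v$ be uniform on $[d]$, and give each $v$ an independent uniform index $i\in[N]$. All agents with that $v$ have cost and effect

$$
(c,\tau)=(c_0,\ \tau_0+h\varphi_{q_i})\ \text{ in (a)},\qquad(c,\tau)=(c_0+\beta h^2\varphi_{q_i},\ \tau_0)\ \text{ in (b)}.
$$

Untreated outcomes are $0$, and treated outcomes are $\pm1$ with mean $\tau(u)$. In both cases $\tau$ is $1$-Lipschitz with values in $[0.5,0.6]$. In (b) it is known.

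*The best admissible policy.* Fix $v$. Let $f\in\mathcal F$ induce the response $u$, and put $p=u+\nabla c(u)/\beta$. Outside $O_i$ we have $p=2u$. Inside $O_i$ we have $|p|\le2(\frac34+h)+\frac h2$. So $|p|\le2$ in both cases.

We claim that $\nabla f(u)^\top\nabla c(u)\ge|\nabla c(u)|^2$. At an interior point this holds with equality. On the boundary, $\nabla c(u)=\beta u$, and the claim holds because moving toward the origin is feasible. Taylor's theorem now gives

$$
1\ge f(p)\ge f(u)+\frac{|\nabla c(u)|^2}{2\beta}.
$$

Conversely, for any $u\in\mathcal U$, the policy $1-\frac\beta2|\cdot-p|^2$ induces the response $u$ and attains equality. The best admissible value at $v$ is therefore attained in $\Pi_d$. It equals the maximum over $u$ of

$$
\Phi(u)=\tau(u)\Big(1-\frac{|\nabla c(u)|^2}{2\beta}\Big).
$$

Outside $O_i$, we have $\Phi=1/2$. In (a), $\Phi(q_i)\ge\frac12+\frac{\iota h}2$. In (b), $\nabla c(q_i)=\beta(q_i-\iota he_1)$ and $e_1^\top q_i\ge1/4$. Hence $|\nabla c(q_i)|^2\le\beta^2(|q_i|^2-\iota h/4)$, and so $\Phi(q_i)\ge\frac12+\frac{\beta\iota h}{16}$.

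Let $E_i$ be the event that the response to $\hat\pi(\cdot,v)$ under $c_0$ lies in $O_i$. These events are disjoint. The regret at $v$ is always nonnegative. By (M), it is at least $\beta\iota h/16$ when $E_i$ fails for the true index $i$.

*Finding the index.* Condition on the indices of all other values of $v$. Let $\mathbb P_i$ be the law of the interaction when the index at $v$ is $i$. Let $\mathbb P_0$ be its law when agents at $v$ have $(c_0,\tau_0)$. Let $n_i$ be the expected number, under $\mathbb P_0$, of agents at $v$ who report in $O_i$. Then $\sum_in_i\le n/d$, and

$$
\frac1N\sum_i\mathbb P_i(E_i)\le\frac1N+\frac1N\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i).\tag{10}
$$

In (a), only treated outcomes in $O_i$ differ, and each contributes at most $h^2$ to the Kullback–Leibler divergence. So $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le h^2n_i$. By the inequalities of Pinsker and Cauchy–Schwarz, the last term of (10) is at most $\sqrt{h^2n/(dN)}$. Take $h=\frac1{64}(d/n)^{1/(k+2)}$.

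In (b), fact (M) lets us couple the two interactions until an agent at $v$ reports in $O_i$ under $\mathbb P_0$. So $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le n_i$, and the last term of (10) is at most $n/(dN)$. Take $h=\frac1{64}(d/n)^{1/k}$.

In both cases the right side of (10) is at most $1/4$. Averaging over $v$ and over the indices, the expected regret is at least $h/C$. This proves (a), and it proves (b) for $k\ge2$.

**Part (b) for $k=1$.** Let every agent be unable to leave $u=0$, and keep the same form of outcomes. Give each $v$ a constant effect $\pm\eta$ with an independent uniform sign, where $\eta=\frac14\sqrt{d/n}$. Then $\dot\tau=0$, and $\Pi_d$ attains the optimum at every $v$.

Flipping the sign at one $v$ changes the law of the interaction by at most $6\eta^2n/d=3/8$ in Kullback–Leibler divergence. It therefore changes it by at most $1/2$ in total variation. The average regret at $v$ over the two signs is

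$$
\frac\eta2\big(1-\mathbb E_+\hat\pi(0,v)+\mathbb E_-\hat\pi(0,v)\big)\ge\frac\eta4.
$$

This completes (b).

**Part (c).** Take $h=\frac1{64}n^{-1/(2k)}$, and let $\mathcal G\subset\mathbb B_{1/4}$ consist of $N\ge(8h)^{-k}$ points at mutual distance at least $2h$. Then $N^2\ge64n$. Draw independent fair bits $\sigma_{pq}\in\{0,1\}$ for $p,q\in\mathcal G$. Each agent draws $p$ uniformly from $\mathcal G$ and has cost

$$
\tfrac\beta2|u-p|^2+\beta h^2\sum_{q\in\mathcal G}\sigma_{pq}\,\varphi_{p+q}(u).
$$

The fixed feature and the outcomes are constant.

The policy $f_q(u)=\frac12+\beta q^\top u$ lies in $\mathcal F$. By (1), agent $p$ responds to it with $p+q+\sigma_{pq}\iota he_1$. For fixed $q$, the $2N$ possible responses are at mutual distance at least $\iota h$. Hence, for any two arrays $\sigma$ and $\sigma'$,

$$
\mathsf W_1\big(\mathcal D_\sigma(f_q),\mathcal D_{\sigma'}(f_q)\big)\ge\frac{\iota h}N\,\#\{p:\sigma_{pq}\ne\sigma'_{pq}\}.\tag{11}
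$$

We simulate the interaction while revealing bits only when needed. When agent $p$ arrives, compute its response with all unrevealed bits set to $0$. If this response lies in the open ball of radius $h$ about $p+q$, and $\sigma_{pq}$ is unrevealed, reveal that bit and repeat. Otherwise (M) shows that it is the true response.

The procedure stops as soon as a $0$ is revealed. So it reveals at most two bits per agent in expectation. Given everything revealed, including the learner's data, the remaining bits are fair. Any guess $\hat\sigma$ therefore has at least $(N^2-2n)/2\ge N^2/4$ wrong entries in expectation.

For each $q$, choose the column $\hat\sigma_{\cdot q}$ to minimize $\mathsf W_1(\hat{\mathcal D}(f_q),\mathcal D_{\hat\sigma}(f_q))$. The triangle inequality and (11) give

$$
\mathbb E\max_q\mathsf W_1\big(\hat{\mathcal D}(f_q),\mathcal D_\sigma(f_q)\big)\ge\frac{\iota h}{2N^2}\,\mathbb E\,\#\{(p,q):\hat\sigma_{pq}\ne\sigma_{pq}\}\ge\frac{\iota h}8.
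$$

Some fixed array $\sigma$ attains at least this bound. ∎

### A.8 Proof of Proposition 2

Let $h=1/(2N)$ and $q_i=-(2i-1)h$ for $i\in[N]$. Choose a smooth $\vartheta\ge0$, supported in $(-1,1)$, with a unique maximum at $0$ and with $|\vartheta''|\le1$. Put $\vartheta_q(u)=\frac\nu2h^2\vartheta((u-q)/h)$ and $c_0(u)=\frac12(\mu+\frac\nu2)u^2$. Define

$$
\pi_i=\tfrac12+c_0+\vartheta_{q_i}+\tfrac12\vartheta_{1/2},\qquad c_i=c_0+\vartheta_{q_i}\ \text{ on }\mathcal U.
$$

The bumps have disjoint supports, so $c_i''\ge\mu$ and $\mu\le\pi_i''\le\mu+\nu$. Each $\pi_i$ takes values in $[0,1]$ on $\mathcal U^+$. In population $i$, every agent has cost $c_i$, untreated outcome $0$ and treated outcome $u$.

Under $\pi_i$, this population reports $1/2$, and the value is at least $1/4$. Under $\pi_l$ with $l\ne i$, it reports $q_l<0$, and the value is negative. A wrong selection therefore has regret at least $1/4$.

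Compare population $i$ with the population whose cost is $c_0$. By (M), the two interactions agree until some report under $c_0$ falls in $(q_i-h,q_i+h)$. These intervals are disjoint. As in (10), the average over $i$ of the probability of selecting $\pi_i$ in population $i$ is at most $(n+1)/N\le1/2$. For some $i$, the expected regret is thus at least $1/8$. ∎
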